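# Asymptotically optimal placement of concentrated masses on a uniform Beck column

Claude

*Autonomous unpublished manuscript*

## Summary

We study a uniform elastic cantilever that is compressed by a follower force and carries $n\geq2$ point masses, one at the tip and the others relocatable. For a massless rod, Kirillov and Overton conjectured that the supremal stable value of the load parameter is $\kappa_0+(n-1)\pi$, where $\kappa_0\approx4.4934$. We determine, to leading order in $n$, how far this value can be improved when the rod has mass of its own. For the undamped rod, with stability understood in the spectral sense, the supremum lies between $\kappa_0+(n-2)\pi+4$ and $\pi n+O(\sqrt n)$. The lower bound exceeds the critical load of every massless design with $n$ masses. The upper bound persists if stability is required at one load only, and if the masses are replaced by any linear, passive, reciprocal device applying transverse forces at $n$ points. We also show that any uniform external damping limits the critical load parameter of the rod with point masses to $2\pi$, for every $n$.

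## 1. Introduction

A cantilever compressed by an end force that stays tangent to its axis has no static buckling load. It loses stability dynamically, so its strength depends on how its mass is distributed. Let $P$ be the force, $l$ the length and $EI$ the bending stiffness, and put $\kappa^2=Pl^2/EI$. The bare uniform rod, known as the Beck column, starts to flutter at $\kappa^2\approx20.05$ [1]. The effect of a tip mass was studied by Pflüger [2], and that of other mass distributions in, for example, [3, 4, 5]. Optimizing the distribution is difficult, because the critical load can jump when the instability passes from one pair of modes to another. Exact optima have been found for discrete models such as the two-link Ziegler pendulum [6].

Kirillov and Overton [7] neglected the mass of the rod and optimized the sizes and positions of $n$ point masses, one of them fixed at the tip. From an analysis of $n=2$ and computations for $n\leq5$, they conjectured that the supremal critical load is

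$$\kappa_0+(n-1)\pi,\tag{1.1}$$

where $\kappa_0$ is the first positive root of $\tan\kappa=\kappa$. They noted the absence of rigorous results on optimal mass placement and proposed the Beck and Pflüger columns as the next problems to treat.

In the massless model, the flexibility matrix becomes singular no later than $\kappa=(n+\frac12)\pi$, as we show in Section 2. This obstruction is finite-dimensional and does not apply once the rod has mass. The massless limit is also known to change the type of instability [8]. It is therefore unclear whether the inertia of the rod ruins the designs behind (1.1) or permits much stronger ones. We know of no earlier upper bound valid for all placements of $n$ masses on a rod with distributed mass.

We show that the growth rate $\pi n$ is correct for the undamped uniform rod. In Section 3 we prove the upper bound $\pi n+O(\sqrt n)$ for all linear, passive, reciprocal devices that apply transverse forces at $n$ points. The follower force is a rank-one perturbation of a dead load, and we bound the number of unstable dead-load modes that this perturbation can remove. The argument is in the spirit of Bode-type limitations in feedback control [9] and of the Krein–Matsaev inequalities for Volterra operators [10]. Its main step adapts the harmonic-measure proof of Kolmogorov's weak-type inequality [11].

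In Section 4 we construct designs whose critical loads reach any value below (1.1) plus $4-\pi$. As in the limit of infinite mass ratios found in [7], heavy masses act as supports. The new features are a long overhang with a very light tip mass, and control of all the infinitely many modes of the rod. Section 5 treats external damping.

## 2. A uniform elastic column with $n$ concentrated masses

Let the rod have mass $m>0$ per unit length. Choose any unit of length $l_0$, and measure masses in units of $ml_0$ and time in units of $l_0^2\sqrt{m/EI}$. The rod then occupies $[0,L]$ with $L=l/l_0$, the load is $p=Pl_0^2/EI$, and

$$\kappa=L\sqrt p .$$

Masses $\mu_i\geq0$, with $\mu_n>0$, are attached at $0<x_1<\dots<x_n=L$. Put

$$V=\{u\in H^2(0,L):u(0)=u'(0)=0\},\qquad e_p(u,v)=\int_0^L(u''v''-pu'v')\,dx,$$

and let $\rho=dx+\sum_i\mu_i\delta_{x_i}$. A mode $u(x)e^{\sigma t}$, with $z=-\sigma^2$, satisfies

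$$e_p(u,v)+p\,u'(L)v(L)=z\int uv\,d\rho\qquad\text{for all }v\in V.\tag{2.1}$$

Deleting the term $p\,u'(L)v(L)$ gives the self-adjoint *dead-load problem*.

As in [7], the column is called *stable* if all eigenvalues $z$ are positive and semisimple. The critical load of a design is the supremum of those $K$ for which it is stable for all $\kappa\in[0,K]$. Let $\kappa_n^*$ be the supremum of the critical load over the sizes and positions of the masses. By scaling, $\kappa_n^*$ is the same for every $m>0$.

**Theorem 1.** *For every $n\geq2$,*

$$\kappa_0+(n-2)\pi+4\ \leq\ \kappa_n^*\ \leq\ \pi\left(n+50\sqrt{n+535}+904\right).\tag{2.2}$$

*In particular, $\kappa_n^*/n\to\pi$.*

We have not optimized the constants in the upper bound, which holds in a wider setting. Write $\hat u=(u(x_1),\dots,u(x_n))^T$. A *passive device* exerts the transverse forces $-W(\sigma)\hat u$, where $W(\sigma)/\sigma$ is a symmetric positive real matrix function. This means that it is analytic with positive semidefinite Hermitian part for $\operatorname{Re}\sigma>0$, and real for $\sigma>0$. Point masses correspond to $W=\sigma^2\operatorname{diag}(\mu_i)$. Springs, dashpots, tuned absorbers and networks of these are also included.

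**Theorem 2.** *Let a passive device act at any $n$ points of the uniform column. If, at some load $\kappa$, there is no mode with $\operatorname{Re}\sigma>0$, then $\kappa$ does not exceed the right-hand side of (2.2).*

### 2.1 The characteristic determinant

Let $k$ solve $k''''+pk''=zk$ with $k(0)=k'(0)=k''(0)=0$ and $k'''(0)=1$, and set $k(x)=0$ for $x<0$. The function $k$ is entire in $z$ and $p$. For $z>0$,

$$k(x)=\frac1{a^2+b^2}\left(\frac{\sinh bx}{b}-\frac{\sin ax}{a}\right),\qquad a^2-b^2=p,\quad a^2b^2=z,\tag{2.3}$$

with $a\geq b>0$. Hence $k(x)>0$ for $x>0$ and $z>0$.

The clamped solutions with forces $f_i$ at the points $x_i$ are

$$u(x)=c_1k'(x)+c_2k(x)+\sum_if_i\,k(x-x_i).$$

Problem (2.1) is equivalent to the linear system

$$u''(L+)=u'''(L+)=0,\qquad f_i-z\mu_iu(x_i)=0\quad(i=1,\dots,n)$$

for $(c_1,c_2,f_1,\dots,f_n)$. The zeros of its determinant $\Delta(z)$ are the eigenvalues, with their algebraic multiplicities. Linearity in each row gives

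$$\Delta(z)=\sum_{S\subseteq\{1,\dots,n\}}(-z)^{|S|}\Big(\prod_{i\in S}\mu_i\Big)\Delta_S(z).\tag{2.4}$$

Here $\Delta_S$ has the rows $u(x_i)=0$ for $i\in S$ and $f_i=0$ for $i\notin S$. It is the characteristic determinant of the bare rod with hinged supports at the points of $S$. In particular,

$$\Delta_\emptyset=\big((k''')^2-k''k''''\big)(L),\qquad \Delta_\emptyset(0)=1.$$

The static problem is therefore uniquely solvable. Let $G(x,y)$ be the static deflection at $x$ due to a unit force at $y$. Eliminating $c_1$ and $c_2$ gives

$$\Delta_S(0)=\det\,[G(x_i,x_j)]_{i,j\in S}.\tag{2.5}$$

### 2.2 Two elementary estimates

Define $\ell_0(u)=u(L)$, $\ell_1(u)=u'(L)$ and $\ell_\pm=(\ell_0\pm\ell_1)/2$.

**Lemma 1.** *Let $0\leq p\leq1$. The form $q(u)=e_p(u,\bar u)+25\int_0^L|u|^2dx$ is positive definite on $V$, and*

$$|\ell_+(u)|^2\leq\tfrac7{20}\,q(u),\qquad|\ell_-(u)|^2\leq\tfrac1{10}\,q(u).$$

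*Proof.* It suffices to take $p=1$ and $u$ real. Integration by parts gives

$$q(u)=\int_0^L(u''-3u'+5u)^2dx+15u(L)^2-10u(L)u'(L)+3u'(L)^2.$$

The integral vanishes only for $u=0$. The boundary form is positive definite, and its matrix has inverse $\frac1{20}\begin{pmatrix}3&5\\5&15\end{pmatrix}$. The Cauchy–Schwarz inequality gives the constants $(18\pm10)/80$. ∎

Next, let $\mathcal C_K\subset V$ be spanned by the $K$ functions $1-\cos((j-\frac12)\pi x/L)$, $j=1,\dots,K$. By orthogonality,

$$\int_0^L(u'')^2dx\leq\frac{(K-\frac12)^2\pi^2}{L^2}\int_0^L(u')^2dx,\qquad u\in\mathcal C_K.\tag{2.6}$$

### 2.3 Comparison with the massless column

In the massless model, stability requires the matrix $[G(x_i,x_j)\mu_j]$, taken over the nonzero masses, to have positive eigenvalues [7]. Courant's constraint argument shows that this matrix must become singular.

Minimize $\int(u'')^2/\int(u')^2$ over the functions in $V$ that vanish at these masses. Some nonzero element of $\mathcal C_{n+1}$ is admissible, so the minimum $p_0$ satisfies $L\sqrt{p_0}\leq(n+\frac12)\pi$. The minimizer is a static deflection at the load $p_0$, produced by reactions at the masses. The follower term in (2.1) is absorbed into the reaction at $x_n=L$. Hence $[G(x_i,x_j)]$ is singular at $p_0$.

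Thus no massless design has a critical load above $(n+\frac12)\pi$. The lower bound in (2.2) exceeds this by $\kappa_0+4-5\pi/2>0.63$. The optimal load is therefore discontinuous at $m=0$, whether or not the conjecture (1.1) is true. For $n=2$, Theorem 1 gives $(\kappa_2^*)^2>72.1$, whereas (1.1) gives $58.3$.

## 3. Upper bound on the load for a column carrying a passive device

We prove Theorem 2. Choose the unit of length so that $p=1$ and $L=\kappa$.

### 3.1 Reduction to a scalar function

For $z\in\Omega=\mathbb C\setminus[0,\infty)$, let $\sigma=\sqrt{-z}$ with $\operatorname{Re}\sigma>0$. The dead-load form is

$$t_z(u,v)=e_1(u,v)-z\int_0^Luv\,dx+\hat v^TW(\sigma)\hat u.$$

It defines an analytic family of Fredholm operators $T_z:V\to V^*$ of index zero. The follower-load operator is $\tilde T_zu=T_zu+\ell_1(u)\ell_0$. By hypothesis, it is invertible throughout $\Omega$.

A nonzero scalar positive real function $f$ satisfies $|\arg f(\sigma)|\leq|\arg\sigma|$ [12]. Write $z=-|z|e^{-i\varphi}$ with $0\leq\varphi<\pi$. Apply this inequality to $y^TW(\sigma)y/\sigma$, taking for $y$ the real and imaginary parts of $\hat u$. Since $W$ is symmetric,

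$$\bar{\hat u}^TW(\sigma)\hat u\ \text{ lies in the closed sector }-\varphi\leq\arg\leq0.\tag{3.1}$$

In particular, $\operatorname{Im}t_z(u,\bar u)\leq-\operatorname{Im}z\int|u|^2dx$, so $T_z$ is invertible for $\operatorname{Im}z>0$. Its inverse is then meromorphic in $\Omega$. Define

$$H_\pm(z)=\ell_\pm(T_z^{-1}\ell_\pm),\qquad F(z)=1+\ell_1(T_z^{-1}\ell_0)=1+H_+(z)-H_-(z).$$

The last equality uses the symmetry of $t_z$. If $u=T_z^{-1}\ell_\pm$, then $t_z(u,\bar u)=\overline{H_\pm(z)}$. Hence $\operatorname{Im}H_\pm\geq0$ in the upper half-plane.

On the arc $z=-25e^{-i\varphi}$, $0\leq\varphi\leq\pi/2$, which joins $-25$ to $25i$, property (3.1) gives

$$\operatorname{Re}\big(e^{i\varphi/2}t_z(u,\bar u)\big)\geq q(u)/\sqrt2.$$

Taking $u=T_z^{-1}\ell_\pm$ and using Lemma 1, we obtain on this arc

$$|H_+|\leq\tfrac{7\sqrt2}{20}<\tfrac12,\qquad|H_-|\leq\tfrac{\sqrt2}{10}<\tfrac16,\qquad|F-1|<\tfrac23.\tag{3.2}$$

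### 3.2 Counting the unstable dead-load modes

For $s>0$, let $N(s)$ be the largest dimension of a real subspace of $V$ on which $t_{-s}$ is negative definite.

**Lemma 2.** *Under the hypothesis of Theorem 2, $N(s)\leq41/s$ for $0<s\leq1$.*

The bound is independent of $L$, of $n$ and of the device.

*Proof.* Put $w_z=\tilde T_z^{-1}\ell_0$. From $\tilde T_zT_z^{-1}\ell_0=F(z)\ell_0$ we obtain

$$1/F(z)=1-\ell_1(w_z).$$

The right-hand side is analytic, so $F$ has no zeros in $\Omega$.

Suppose that $T_z\phi=0$ with $\phi\neq0$. Then $\tilde T_z\phi=\ell_1(\phi)\ell_0$, so $\phi=\ell_1(\phi)w_z$. The kernel of $T_z$ is therefore one-dimensional and $\ell_1(w_z)=1$, which means that $F$ has a pole at $z$.

We have $N(25)=0$ by Lemma 1. The index $N$ can change only where $T_{-s}$ is singular, and then by at most the dimension of the kernel. Consequently $F$ has at least $N(s)$ poles in $(-25,-s)$.

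Take the branch of $\log F$ in the upper half-plane that is real at $-25$. Passing above a pole from left to right increases $\arg F$ by at least $\pi$, and there are no zeros to decrease it. Thus

$$\arg F\geq\pi N(s)\quad\text{on }(-s,0),\text{ apart from the poles}.\tag{3.3}$$

In the upper half-plane put

$$Q=2(1-iH_+)(1-iH_-),\qquad g=-i(\log F-\log Q).$$

Both factors of $Q$ have real part at least $1$, so we can take $|\arg Q|<\pi$. Moreover,

$$|F|\leq1+|H_+|+|H_-|<2\sqrt{1+|H_+|^2}\sqrt{1+|H_-|^2}\leq|Q|,$$

so $\operatorname{Im}g>0$. At $z=25i$, (3.2) gives $|F|>1/3$, $|\arg F|<\pi/2$ and $|Q|<7/2$. Therefore

$$\operatorname{Re}g(25i)<3\pi/2,\qquad\operatorname{Im}g(25i)<\log10.5.\tag{3.4}$$

The function $h=-\arg(\pi N(s)-\pi-g)$ is harmonic in the upper half-plane, with values in $(0,\pi)$. By (3.3), its boundary values are at least $\pi/2$ almost everywhere on $(-s,0)$. The Poisson formula gives $h(25i)\geq\frac12\arctan(s/25)$, and hence

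$$\frac{\pi N(s)-\pi-\operatorname{Re}g(25i)}{\operatorname{Im}g(25i)}=\cot h(25i)\leq\frac{25+\sqrt{625+s^2}}{s}\leq\frac{51}s.$$

With (3.4), this yields $N(s)\leq2.5+38.2/s\leq41/s$. ∎

### 3.3 Proof of Theorem 2

We bound $N(s)$ from below using functions that vanish at the points $x_i$. On these functions the device has no effect.

On an interval $(x_0,x_0+3\pi)\subset(0,L)$ containing no $x_i$, take $u=1-\cos\frac23(x-x_0)$, extended by zero. Then

$$t_{-1/13}(u,u)=\frac{3\pi}2\left(\frac{16}{81}-\frac49+\frac3{13}\right)<0.$$

By Lemma 2 there are at most $41\cdot13=533$ disjoint intervals of this kind. We can therefore add to the $x_i$ the point $L$ and at most $533$ further points, so as to divide $[0,L]$ into pieces of length at most $3\pi$.

If $u\in V$ vanishes at all these points, Wirtinger's inequality gives $\int u^2\leq9\int(u')^2$. Thus

$$t_{-s}(u,u)\leq\int_0^L\big((u'')^2-(1-9s)(u')^2\big)dx.$$

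Let $s\leq1/18$ and $K=\lfloor L\sqrt{1-9s}/\pi\rfloor$. By (2.6), the right-hand side is negative definite on $\mathcal C_K$. We have imposed at most $n+534$ linear conditions, so

$$K-n-534\leq N(s)\leq41/s.$$

Since $(1-9s)^{-1/2}\leq1+9s$ for $s\leq1/18$, it follows that

$$\kappa=L\leq\pi(1+9s)(n+535+41/s).$$

The choice $s=(n+535)^{-1/2}$ gives the right-hand side of (2.2). ∎

## 4. Construction of columns that exceed the massless optimum

We now prove the lower bound in Theorem 1. Let $r=n-1$, fix $0<\theta<1$, and take

$$x_i=\theta\big(\kappa_0+(i-1)\pi\big),\quad\mu_i=\varepsilon^{\,i-n}\quad(1\leq i\leq r),\qquad L=x_r+4,\quad\mu_n=\varepsilon.\tag{4.1}$$

We show that, for sufficiently small $\varepsilon>0$, all eigenvalues are positive and simple for every $p\in[0,1]$. The critical load is then at least $L$, and letting $\theta\to1$ proves the bound.

### 4.1 The large eigenvalues

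The first step is uniform in the masses, so it survives the limit $\varepsilon\to0$.

**Lemma 3.** *Let $0\leq p\leq1$. For any $L$ and any masses, every eigenvalue of (2.1) with $|z|\geq50$ is positive and simple.*

*Proof.* Let $d_j$ be the dead-load eigenvalues, with real eigenfunctions $\phi_j$ orthonormal in $L^2(\rho)$. Put $\nu_j=p\,\phi_j(L)\phi_j'(L)$. Lemma 1 gives $d_j>-25$. The functions $\phi_j/\sqrt{d_j+25}$ are orthonormal for the inner product $e_p(u,v)+25\int uv\,d\rho$. Since $|\nu_j|\leq\ell_+(\phi_j)^2+\ell_-(\phi_j)^2$, Bessel's inequality and Lemma 1 give

$$\sum_j\frac{|\nu_j|}{d_j+25}\leq\frac9{20}.\tag{4.2}$$

We claim that

$$\phi(L)\phi'(L)>0\quad\text{for every real dead-load eigenfunction }\phi\text{ with eigenvalue }d\geq1.\tag{4.3}$$

Put $U(\xi)=\phi(L-\xi)$ and $\xi_i=L-x_i$, and use (2.3) with $z=d$. The conditions at the tip are $U''(0)=0$ and $U'''(0)+pU'(0)=d\mu_nU(0)$. They give

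$$U(\xi)=U(0)\frac{a^2\cosh b\xi+b^2\cos a\xi}{a^2+b^2}+U'(0)\frac{b\sinh b\xi+a\sin a\xi}{a^2+b^2}+d\sum_i\mu_iU(\xi_i)\,k(\xi-\xi_i).$$

The first fraction is positive because $a\geq b$. The second is positive for $0<a\xi\leq\pi$. From $b^2(b^2+p)\geq1$ and $p\leq1$ we get $b^2>1/3$, and so $b>a/2$. For $a\xi\geq\pi$ it follows that $b\sinh b\xi>\frac a2\sinh\frac\pi2>a$. Hence the second fraction is positive for all $\xi>0$.

Suppose that $U(0)$ and $U'(0)$ are nonnegative and not both zero. Induction over the masses, starting at the tip, then gives $U>0$ on $(0,L]$. This contradicts $U(L)=0$. If both are zero, then $U\equiv0$. The same reasoning applies to $-U$, so $U(0)U'(0)<0$, which is (4.3).

By (4.3), each $d_j\geq1$ is simple, since otherwise some eigenfunction would vanish at $L$. This proves the lemma for $p=0$.

Let $p>0$. No $d_j\geq1$ is an eigenvalue of (2.1). Indeed, testing with $v=\phi_j$ would give $u'(L)=0$, making $u$ a dead-load eigenfunction that violates (4.3). By the Weinstein–Aronszajn formula for a rank-one perturbation [13], the eigenvalues with $|z|\geq50$ are therefore the zeros there of

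$$F(z)=1+\sum_j\frac{\nu_j}{d_j-z},$$

with the same multiplicities. Consider

$$J(z)=1+\sum_j\frac{\nu_j(d_j-1)}{|d_j-z|^2}.$$

The terms with $d_j\geq1$ are nonnegative by (4.3). For the others, (4.2) gives $\sum|\nu_j|<12$, while $|d_j-1|<26$ and $|d_j-z|\geq25$. Thus $J(z)>1-312/625>0$.

For nonreal $z$ we have $\operatorname{Im}[(z-1)F(z)]=J(z)\operatorname{Im}z$. For real $z$ we have $[(z-1)F(z)]'=J(z)$. The zeros are therefore real and simple. Finally, (4.2) excludes zeros with $z\leq-50$. ∎

### 4.2 The column with supports in place of the heavy masses

Write $\Delta_j=\Delta_{\{1,\dots,j\}}$, with $\Delta_0=\Delta_\emptyset$. The Euler loads of a clamped–hinged and a hinged–hinged span of length $h$ are $(\kappa_0/h)^2$ and $(\pi/h)^2$. Since $\theta<1$, for $j\leq r$ and $p\leq1$ we have

$$\int_0^{x_j}\big(|u''|^2-p|u'|^2\big)dx>0\tag{4.4}$$

whenever $u\in V$ vanishes at $x_1,\dots,x_j$ and is not identically zero on $[0,x_j]$.

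The overhang enters through the functions

$$A(z)=z\,(kk'''-k'k'')(4),\qquad B(z)=\big((k''')^2-k''k''''\big)(4).\tag{4.5}$$

A dot will denote differentiation with respect to $z$. The next lemma, proved in Appendix A, says that the overhang acts on the rest of the rod like a conservative attachment, although it carries the follower force.

**Lemma 4.** *Let $0\leq p\leq1$. Then $B$ has only positive zeros, $A/B\geq0$ for $z\leq0$, and $\operatorname{Im}(A/B)<0$ for $\operatorname{Im}z>0$. Moreover, $A\dot B-\dot AB>0$ for all real $z$.*

**Lemma 5.** *Let $0\leq p\leq1$. Then $\Delta_j(0)>0$ for $j\leq r$, and all zeros of $\Delta_r$ are positive and simple.*

*Proof.* At $p=0$, the matrix in (2.5) is positive definite. Suppose that $\Delta_j(0)=0$ for some $p\leq1$. Then a nonzero static deflection $u$, produced by forces at $x_1,\dots,x_j$, vanishes at these points. The tip conditions give $u''=0$ on $[x_j,L]$. Integration by parts shows that the integral in (4.4) is zero, so $u\equiv0$. This contradiction and continuity in $p$ prove the first assertion.

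Now let $\Delta_r(z)=0$, with eigenfunction $u$. On the overhang,

$$u(x_r+\xi)=u'(x_r)\,(k''+pk)(\xi)+u''(x_r)\,k'(\xi)+u'''(x_r+)\,k(\xi).\tag{4.6}$$

Eliminating $u'''(x_r+)$ from the two tip conditions gives

$$A\,u'(x_r)+B\,u''(x_r)=0.$$

If $z\notin(0,\infty)$, then $B\neq0$, and integration by parts yields

$$\int_0^{x_r}\big(|u''|^2-p|u'|^2\big)dx-z\int_0^{x_r}|u|^2dx+\frac AB\,|u'(x_r)|^2=0.$$

For nonreal $z$ take imaginary parts, and for $z\leq0$ use (4.4). In both cases Lemma 4 forces $u=0$ on $[0,x_r]$. Then (4.6), the tip conditions and $B\neq0$ give $u\equiv0$. Hence all zeros are positive.

Near a positive $z$, the values $k(x_i-x_{i-1})$, with $x_0=0$, are nonzero. The support conditions then determine $c_2,f_1,\dots,f_{r-1}$ successively in terms of $c_1$. Let $y(x;z)$ be the resulting solution on $[0,x_r]$ with $c_1=1$. This elimination and (4.6) give

$$\Delta_r=\pm\,\chi\prod_{i=1}^rk(x_i-x_{i-1}),\qquad\chi=A\,y'(x_r)+B\,y''(x_r).$$

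Both $y$ and $\dot y$ vanish at the supports, so Lagrange's identity reads

$$(y''\dot y'-y'\dot y'')(x_r)=\int_0^{x_r}y^2dx>0.$$

At a zero of $\chi$ we therefore have $(y',y'')(x_r)=c\,(-B,A)$ for some real $c\neq0$. By Lemma 4,

$$\dot\chi=c\,(A\dot B-\dot AB)+\frac1c\int_0^{x_r}y^2dx\neq0.\qquad∎$$

### 4.3 Completion of the proof of Theorem 1

By Lemma 3, it remains to treat $|z|\leq50$. Since $[0,1]$ is compact, it is enough to consider an arbitrary sequence along which $\varepsilon\to0$ and $p\to p_*\in[0,1]$. We show that the zeros in this disc are eventually all positive and simple. The limits below are locally uniform, and their right-hand sides are evaluated at $p_*$.

By (2.4) and (4.1),

$$\frac{\Delta(z)}{\mu_1\cdots\mu_r}\longrightarrow(-z)^r\Delta_r(z).$$

Lemma 5 and Hurwitz's theorem show that exactly $r$ zeros of $\Delta$ tend to $0$. The other zeros in the disc approach distinct simple positive zeros of $\Delta_r$. They are eventually simple and positive, because nonreal zeros occur in conjugate pairs.

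To locate the $r$ small zeros, fix $j\leq r$ and put $z=\zeta/\mu_j$. The dominant terms in (2.4) are those with $S=\{1,\dots,j-1\}$ and $S=\{1,\dots,j\}$. Hence

$$\Delta(\zeta/\mu_j)\prod_{i<j}\frac{\mu_j}{\mu_i}\longrightarrow(-\zeta)^{j-1}\big(\Delta_{j-1}(0)-\zeta\Delta_j(0)\big).$$

Thus $\Delta$ has a simple positive zero asymptotic to $\Delta_{j-1}(0)/(\mu_j\Delta_j(0))$. These $r$ zeros have different orders of magnitude, so they account for all the zeros tending to $0$. This proves the lower bound in (2.2). The upper bound is a special case of Theorem 2. ∎

## 5. The effect of external damping

External damping stabilizes the bare Beck column. Its computed critical value of $\kappa^2$ rises towards about $37.7$ as the damping grows [14]. With a tip mass, however, small external damping can lower the critical load [15]. For the designs (4.1), this loss is unbounded as $n$ grows.

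**Proposition 1.** *Suppose that the uniform column experiences a drag $-\gamma\,\partial u/\partial t$ per unit length, with constant $\gamma>0$, and no other damping. For any point masses and any $\kappa\in(2\pi,2\kappa_0)$, there is a mode with $\operatorname{Re}\sigma>0$. Hence the critical value of $\kappa^2$ is at most $4\pi^2\approx39.5$.*

*Proof.* Take $L=1$. The characteristic function is now

$$\Delta^\gamma(\sigma)=\sum_S\sigma^{2|S|}\Big(\prod_{i\in S}\mu_i\Big)\Delta_S(-\sigma^2-\gamma\sigma).$$

Each $\Delta_S$ is entire of order at most $1/4$, so $\Delta^\gamma$ has order at most $1/2$. Since $\Delta^\gamma(0)=1$, Hadamard's theorem gives $\Delta^\gamma(\sigma)=\prod_j(1-\sigma/\sigma_j)$. Here $\Delta_\emptyset$ is the function $B$ in (A.1), and differentiation at $\sigma=0$ gives

$$\sum_j\frac1{\sigma_j}=\gamma\dot\Delta_\emptyset(0)=-\frac{4\gamma}{\kappa^4}\,\sin\frac\kappa2\left(\sin\frac\kappa2-\frac\kappa2\cos\frac\kappa2\right).$$

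The right-hand side is positive for $2\pi<\kappa<2\kappa_0$, so some $\sigma_j$ has positive real part. ∎

## 6. Concluding remarks

The growth rate $\pi n$ predicted by the massless model holds for the undamped uniform rod. The inertia of the rod improves on (1.1) by at least $4-\pi$ and by at most $O(\sqrt n)$. To leading order, free masses are as effective as any passive device of the kind defined in Section 2, even one anchored to the ground.

We have not found the exact value of $\kappa_n^*$, and our results do not decide the exact massless conjecture (1.1). We expect that $\kappa_n^*-\pi n$ is bounded. Section 3 uses stability at a single load, so the constraints at the lower loads remain available for such an improvement.

## Appendix A. The overhanging Beck column

We prove Lemma 4. Since $k(x;z,p)=64\,k(x/4;256z,16p)$, we may evaluate (4.5) at $1$ instead of $4$ and assume $0\leq p\leq16$. From (2.3),

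$$\begin{aligned}A&=\frac{ab\,(a\sinh b\cos a-b\cosh b\sin a)}{a^2+b^2},\\[2pt] B&=\frac{a^4+b^4+2a^2b^2\cosh b\cos a+ab(a^2-b^2)\sinh b\sin a}{(a^2+b^2)^2}.\end{aligned}\tag{A.1}$$

Up to normalization, these are the two terms of Pflüger's characteristic equation [2, 7].

*The zeros of $A$.* The function $A/z$ is the characteristic determinant of a clamped–hinged beam of unit length. That problem is self-adjoint, and it is positive definite because $p\leq16<\kappa_0^2$. So $A$ has a simple zero $z_0=0$, and its other zeros are positive.

For $z>0$ put

$$\tau=\frac{\tanh b}b,\qquad\Theta=a-\arctan(a\tau).$$

Then $A$ is a negative multiple of $\sin\Theta$. We have $\partial_a\Theta>0$ and $\partial_\tau\Theta<0$, while $a$ increases and $\tau$ decreases with $z$. Hence $\Theta$ increases, with positive derivative, from $\sqrt p-\arctan\sqrt p\in[0,\pi)$ to infinity. The positive zeros $z_j$ of $A$ are thus given by $\Theta=j\pi$, $j\geq1$, and

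$$\operatorname{sign}\dot A(z_j)=(-1)^{j+1},\qquad j\geq0.$$

*The sign of $B$ at these zeros.* For $j\geq1$, at $z_j$ we have $\cos a=(-1)^j(1+a^2\tau^2)^{-1/2}$ and $\sin a=a\tau\cos a$. Substitution in (A.1) gives

$$(a^2+b^2)^2B=\left(a^2+b^2\frac{\cos a}{\cosh b}\right)\left(a^2+b^2\frac{\cosh b}{\cos a}\right).$$

The first factor is positive. The second has the sign of $\cos a$ provided that

$$b^4\frac{\cosh^2b}{\cos^2a}-a^4=(a^2+b^2)(b^2\sinh^2b-p)>0.\tag{A.2}$$

If $b\leq1.631$, then $a<4.32$ and $\tau>0.5678$, so that

$$\Theta<4.32-\arctan2.45<3.14<\pi.$$

Every positive zero therefore has $b>1.631$. This gives $b\sinh b>4$, and (A.2) holds. Together with $B(0)=1$, we obtain

$$r_j:=-B(z_j)/\dot A(z_j)>0,\qquad j\geq0.$$

*Partial fractions.* Let $\lambda=z^{1/4}$ with $|\arg\lambda|\leq\pi/4$. As $|z|\to\infty$, we have $a,b=\lambda+O(|\lambda|^{-1})$. Formula (A.1) then gives

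$$B=O\big(e^{\operatorname{Re}\lambda+|\operatorname{Im}\lambda|}\big),\qquad A=\tfrac14\lambda e^\lambda\big(\cos\lambda-\sin\lambda+o(e^{|\operatorname{Im}\lambda|})\big).$$

On the arcs $|\lambda|=j\pi$, the quantity $|\cos\lambda-\sin\lambda|e^{-|\operatorname{Im}\lambda|}$ is bounded away from zero. Thus $B/A\to0$ uniformly on the circles $|z|=(j\pi)^4$, and Cauchy's theorem gives

$$\frac{B(z)}{A(z)}=\sum_{j\geq0}\frac{r_j}{z_j-z}.$$

This sum has positive imaginary part for $\operatorname{Im}z>0$, is positive for $z<0$, and has positive derivative at every real point other than the $z_j$. At the $z_j$ we have $A\dot B-\dot AB=r_j\dot A^2>0$. With $A(0)=0$ and $B(0)=1$, these facts give all the assertions of Lemma 4. ∎
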